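# Delaunay-based derivative-free optimization via global surrogates: convergence rates without boundary projections

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Beyhaghi, Cavaglieri and Bewley minimizes a nonconvex function over a polytope in $\mathbb R^n$ by repeatedly minimizing an interpolant minus a weighted uncertainty, which is built on a Delaunay triangulation. Its convergence proof requires moving some evaluation points to the boundary in order to bound the circumradii. We show that this is unnecessary when the search function is minimized exactly. The unmodified algorithm converges under the original hypotheses, namely uniformly Lipschitz interpolants and a one-sided Hessian bound tied to the weight. With any strictly larger weight, and an objective with bounded Hessian, its error after $k$ iterations is $O(k^{-2/n})$. This exponent is optimal, and is twice the one given by the original estimate. For the same objectives, the variant driven by a strict lower bound attains this rate with any uniformly Lipschitz $C^1$ interpolants. For the cubic spline used in practice, the Hessian hypothesis can fail. We nevertheless obtain the same rate for $C^{n+4}$ objectives whose global minimizers are interior, using either a large weight or the exact minimum as target. If these minimizers are nondegenerate, the convergence is geometric.

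**Keywords** Derivative-free optimization · Delaunay triangulation · Linear constraints · Polyharmonic splines · Rate of convergence

## 1 Introduction

This paper establishes rates of convergence for a Delaunay-based algorithm applied to the problem

$$\text{minimize } f(x) \text{ with } x\in L=\{x\in\mathbb R^n \mid Ax\le b\}. \tag{1}$$

Here $A$ has $m$ rows, $L$ is bounded, and $f$ is continuous and accessible only through its values. We write $f^*$ for the minimum, and $\rho_k$ for the amount by which the best value known after $k$ iterations exceeds $f^*$.

Response surface methods choose each evaluation with the help of an inexpensive model of $f$. Their convergence is often proved by showing that the evaluation points become dense, as for the radial basis function method of Gutmann [9]. Rates for Expected Improvement were obtained by Bull [7]. More is known for methods based on partitions or Lipschitz bounds. Tree search with known local smoothness converges geometrically at nondegenerate minima [14]. The cost of certifying the minimum of a given Lipschitz function is described by an integral, found by Hansen, Jaumard and Lu [11] in one dimension and by Bachoc, Cesari and Gerchinovitz [2] in general. Zhao [20] recently removed a logarithm from the corresponding lower bound.

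The algorithm of Beyhaghi, Cavaglieri and Bewley [6] evaluates $f$ at a minimizer of $p^k-Ke^k$. The function $p^k$ is an interpolant chosen by the user, and $e^k$ is a piecewise quadratic uncertainty function. Their main result [6, Theorem 4] gives convergence when the $p^k$ share a Lipschitz constant and

$$K>\lambda_{\max}\big(\nabla^2f(x)-\nabla^2p^k(x)\big)/2\qquad\text{for all } x\in L \text{ and all } k. \tag{2}$$

It applies to a modified algorithm, in which poorly situated points are projected to the boundary so that the circumradii of the triangulation stay bounded. A companion result [6, Theorem 5] treats a rule that adapts $K$ using a lower bound $y_0$ for $f$, and assumes bounded Hessians of $f$ and of all the $p^k$. Combined with a packing argument, these two estimates give $\rho_k=O(k^{-1/n})$ and $\rho_k=O(k^{-1/(2n)})$, respectively.

Later work covers convex [4] and nonconvex [1] constraints. For box constraints, the variants in [3,5] round each new point to a Cartesian grid. The resulting error terms are quadratic in the grid spacing, provided that the surrogates have uniformly bounded Hessians. We know of no convergence proof for the algorithm without projections or rounding, and of no verification of (2) for the cubic spline used in [6].

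We prove the following for the algorithm without either modification.

- Under the hypotheses of [6, Theorem 4], it converges on every polytope (Theorem 1). If $f$ has bounded Hessian and $K$ is strictly larger than some value satisfying (2), then $\rho_k=O(k^{-2/n})$ (Theorem 2).
- Under the smoothness hypotheses of [6, Theorem 5], the adaptive rule gives $\rho_k=O(k^{-2/n})$. If $y_0<f^*$, no bound on the Hessians of the interpolants is needed (Theorem 3).
- For the cubic spline and $f\in C^{n+4}$, no hypothesis on the interpolants is needed. The adaptive rule converges for every $y_0\le f^*$. A large constant $K$ suffices if some global minimizer is interior, or if $f$ is real analytic (Theorem 4).
- In the spline case, suppose that all global minimizers are interior, and that $K$ is large or $y_0=f^*$. Then accuracy $\varepsilon$ is reached in $O\big(\int_L(f-f^*+\varepsilon)^{-n/2}dx\big)$ iterations, and in $O(\log(1/\varepsilon))$ iterations if the minimizers are nondegenerate (Theorem 5).

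The exponent $2/n$ is the best possible for a deterministic method on objectives with bounded Hessian. We always assume exact minimization of the search function. This is also assumed in [6, Theorem 4], whereas [6, Theorem 5] tolerates a form of inexact minimization that we do not treat.

The starting point is to compare a new point only with earlier points *on the same face of $L$*. The first-order argument for this comparison appears in [5] and [3, Lemma 3], where it controls the rounding to the grid. The cells used in Theorem 2 are a variant of Macbeath regions [12]. Our treatment of splines adapts the weighted energy method of Mayboroda and Maz'ya [13] for the polyharmonic equation.

The paper proceeds as follows. Section 2 states the algorithms. Section 3 treats constant $K$, and Sect. 4 the adaptive rule. Section 5 analyzes the cubic spline. Section 6 gives rates that depend on the individual function, and Sect. 7 concludes.

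## 2 Initialization and search

We assume that implied equality constraints have been projected out, so that $L$ has nonempty interior. Let $D$ be its diameter, and let $\Phi$ be the number of its nonempty faces, including $L$ itself. For a box, $\Phi=3^n$. A **dataset** is a finite subset of $L$ that contains all vertices of $L$. Balls $B(x,r)$ are closed.

**Definition 1** Let $S$ be a dataset, and let $\Delta_i$ be the simplices of any Delaunay triangulation of $S$, with circumcenters $z_i$ and circumradii $r_i$. The **local uncertainty functions** are $e_i(x)=r_i^2-\|x-z_i\|^2$. The **uncertainty function** $e$ equals $e_i$ on $\Delta_i$.

The Delaunay property says that $e_i\le0$ on $S$. The two algorithms below are Algorithms 2 and 4 of [6], without the projection step.

**Algorithm 1** *Fix $K>0$, and evaluate $f$ on a dataset $S^0$. For $k=0,1,\dots$:*

1. *Choose $p^k\in C^1(L)$ equal to $f$ on $S^k$, and form the uncertainty function $e^k$ of $S^k$.*
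2. *Let $x_k$ be a global minimizer over $L$ of $s^k=p^k-K^ke^k$, where $K^k=K$.*
3. *Evaluate $f(x_k)$, and set $S^{k+1}=S^k\cup\{x_k\}$.*

**Algorithm 2** *Fix a target $y_0$, and change step 2 of Algorithm 1 as follows. If $\min_Lp^k\le y_0$, set $K^k=0$ and let $x_k$ minimize $p^k$. Otherwise, let $x_k$ minimize $(p^k-y_0)/e^k$ over $L\setminus S^k$, and let $K^k$ be the minimum value.*

In both algorithms $x_k$ minimizes $s^k=p^k-K^ke^k$ over $L$. If $x_k$ is already a datapoint, the iteration formally continues with the same dataset. We write $s_i^k=p^k-K^ke_i^k$.

**Definition 2** Let $F_k$ be the face of $L$ that contains $x_k$ in its relative interior. Set

$$\delta_k=\operatorname{dist}(x_k,S^k\cap F_k),\qquad \ell_k=\min_Ls^k,\qquad \Gamma_k=\min_{S^k}f-\ell_k,\qquad \Gamma_k^*=\min_{j\le k}\Gamma_j .$$

The gap $\Gamma_k$ is nonnegative and is available during the run. If $\ell_j\le f^*$ for all $j$, then $\rho_k=\min_{S^k}f-f^*\le\Gamma_k^*$. In Algorithm 2 we always have $\ell_k\le y_0$.

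**Definition 3** For $g\in C^1(L)$ and $1\le\beta\le2$, set

$$R_g(x,y)=g(y)-g(x)-\nabla g(x)^T(y-x),\qquad [g]_\beta=\sup_{x\ne y}\frac{|R_g(x,y)|}{\|y-x\|^\beta}.$$

A bound on $[g]_\beta$ is understood to include the assumption $g\in C^1(L)$. Note that $[g]_1$ is at most twice the Lipschitz constant of $g$, and that $[g]_2\le\frac12\sup\|\nabla^2g\|$ for twice differentiable $g$.

## 3 Convergence without bounded circumradii

### 3.1 Characterizing the uncertainty

The following facts are elementary; compare [16] and [6, Lemmas 2 and 6].

**Lemma 1** *Let $S$ be a dataset, and let $x=\sum_j\lambda_jv_j$ be the barycentric representation of $x\in L$ in a Delaunay simplex containing it.*

*(a) $e(x)=\sum_j\lambda_j\|v_j-x\|^2\ge\operatorname{dist}(x,S)^2$.*

*(b) Let $F$ be a face of $L$. If $q=r^2-\|\cdot-z\|^2$ is nonpositive on $S\cap F$, then $q\le e$ on $F$. In particular, $e=\max_ie_i$ on $L$.*

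*(c) $\big|\sum_j\lambda_jg(v_j)-g(x)\big|\le[g]_\beta\,e(x)^{\beta/2}$.*

*(d) If $g=0$ on $S$ and $g+K\|\cdot\|^2$ is convex, then $g\le Ke$.*

*Proof* Every $q$ of the stated form satisfies

$$q(x)=\sum_j\lambda_jq(v_j)+\sum_j\lambda_j\|v_j-x\|^2 .$$

Taking for $q$ the local uncertainty function of the simplex gives (a). If $x\in F$, every $v_j$ with $\lambda_j>0$ lies in $F$, which gives (b). The difference in (c) equals $\sum_j\lambda_jR_g(x,v_j)$, so (c) follows from (a) and the concavity of $t^{\beta/2}$. Part (d) follows from Jensen's inequality and (a). □

### 3.2 Spacing of the datapoints on each face

**Lemma 2** *In either algorithm, let $\Delta_i$ be a simplex containing $x_k$. Then $s_i^k\ge\ell_k$ on $L$, with equality at $x_k$, and $s_i^k\ge f$ on $S^k$. The derivative of $s_i^k$ at $x_k$ along $F_k$ vanishes. Moreover,*

$$f(y)-\ell_k\le K^k\|y-x_k\|^2+[p^k]_\beta\|y-x_k\|^\beta\qquad\text{for all } y\in S^k\cap F_k. \tag{3}$$

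*Proof* By Lemma 1(b), $s_i^k\ge s^k$ on $L$, with equality at $x_k$. Also $s^k=f$ on $S^k$. Thus $x_k$ minimizes the differentiable function $s_i^k$ over $F_k$. Since $x_k$ is in the relative interior of $F_k$, the derivative along $F_k$ vanishes. Consequently,

$$f(y)\le s_i^k(y)=\ell_k+R_{p^k}(x_k,y)+K^k\|y-x_k\|^2. \qquad\square$$

**Lemma 3** *In either algorithm, $\delta_k\to0$, and for $k\ge1$,*

$$\min_{j\le k}\delta_j\le\bar\delta_k:=3D(\Phi/k)^{1/n}. \tag{4}$$

*Proof* Every face contains a vertex, so $\delta_k\le D$. Fix $0<\delta\le D$. If $j<k$ and $F_j=F_k$, then $x_j\in S^k\cap F_k$, and hence $\|x_j-x_k\|\ge\delta_k$. The points with $\delta_k\ge\delta$ and a given face are therefore $\delta$-separated. By comparison of volumes, there are at most $(1+2D/\delta)^n$ of them. So at most $\Phi(3D/\delta)^n$ indices have $\delta_k\ge\delta$, which proves both claims. □

### 3.3 Convergence of Algorithm 1

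We use the following hypothesis, in which $0\le K'\le K$:

$$\text{for all } k,\quad p^k \text{ is } L_p\text{-Lipschitz and } p^k-f+K'\|\cdot\|^2 \text{ is convex on } L. \tag{5}$$

The hypotheses of [6, Theorem 4] imply (5) with $K'=K$.

**Theorem 1** *If (5) holds, then Algorithm 1 satisfies $\ell_k\le f^*$ for all $k$, and for $k\ge1$,*

$$\rho_k\le\Gamma_k^*\le2L_p\bar\delta_k+K\bar\delta_k^2 .$$

*Proof* Lemma 1(d) gives $p^k\le f+K'e^k$. Hence $s^k\le f$ and $\ell_k\le f^*$. By (3) with $\beta=1$, we have $\Gamma_j\le2L_p\delta_j+K\delta_j^2$. Now apply (4). □

*Remark 1* The Lipschitz bound cannot be omitted. Let $L$ be the triangle in the $(a,b)$-plane with vertices $(\pm1,0)$ and $(0,1)$. Let $S^0$ consist of these vertices, and take $K=1$. Let $f\not\equiv0$ be smooth, with $-0.01\le f\le0$, and zero for $b\le1/2$. Choose a smooth convex $\varphi$ that vanishes on $(-\infty,0]$, with $\varphi'\le1$ and $\varphi(t)\ge t-\frac12$. Set

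$$p^k=f+\tfrac12\varphi(1-a^2-b/\eta_k).$$

The convexity in (5) holds with $K'=1/2$. Suppose that the edge $b=0$ carries no datapoint other than its ends, so that $e^k=1-a^2$ there. For small $\eta_k>0$, the function $p^k$ interpolates $f$, and $s^k(0,\eta_k)<-0.9$. On the other hand, $s^k\ge-0.76$ on that edge. The same bound holds for $b\ge1/2$, because $e^k\le e^0=1-a^2-b^2$ by Lemma 1(b). By induction, every $x_k$ has $0<b<1/2$, and no negative value of $f$ is ever found.

### 3.4 The optimal rate

Hypothesis (5) places no upper bound on the curvature of $p^k$, so (3) is of no use with $\beta=2$. When $K'<K$ there is a substitute, valid along segments that can be prolonged within $L$.

**Lemma 4** *Assume (5) with $K'<K$, and let $\Lambda=[f]_2<\infty$. Put $\kappa=K/(K-K')$, $T=16\kappa$ and $C_0=2T(K+\Lambda+\kappa\Lambda)+\Lambda/4$. If $x\pm T(y-x)\in L$, then for all $k$ and $i$,*

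$$s_i^k(y)-\ell_k\le2\big(s_i^k(x)-\ell_k\big)+\tfrac14\big(f(y)-\ell_k\big)+C_0\|y-x\|^2. \tag{6}$$

*Proof* Drop the index $k$. From $p\le f+K'e$ and $Ke\le p-\ell$ we obtain

$$0\le p-\ell\le\kappa(f-\ell)\quad\text{on } L. \tag{7}$$

Let $d=\|y-x\|$ and $z_t=x+t(y-x)$. The function $P(t)=p(z_t)-\ell+(K+\Lambda)d^2t^2$ is nonnegative on $[-T,T]$. It is convex by (5), because $f+\Lambda\|\cdot\|^2$ is convex. Therefore

$$s_i(z_1)+s_i(z_{-1})-2s_i(z_0)\le P(1)+P(-1)-2P(0)\le\frac{P(T)+P(-T)}{T}.$$

Since $f(z_T)+f(z_{-T})\le2f(x)+2\Lambda T^2d^2$, (7) bounds the right side by

$$\tfrac18\big(f(x)-\ell\big)+2T(K+\Lambda+\kappa\Lambda)d^2 .$$

Next, $f(x)+f(z_2)\le2f(y)+2\Lambda d^2$ and $f(z_2)\ge\ell$ give $f(x)-\ell\le2(f(y)-\ell)+2\Lambda d^2$. Together with $s_i(z_{-1})\ge\ell$, these estimates prove (6). □

**Theorem 2** *Assume (5) with $K'<K$, and $[f]_2<\infty$. Then Algorithm 1 satisfies*

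$$\rho_k\le\Gamma_k^*\le Ck^{-2/n}\qquad(k\ge1),$$

*where $C$ depends only on $L$, $K$, $K'$, $L_p$, $[f]_2$ and the Lipschitz constant of $f$.*

*Proof* We count the indices with $\Gamma_k>\varepsilon$, for small $\varepsilon>0$. Let $\Delta_i$ contain $x_k$. By Lemma 2, the gradient of $s_i^k$ along $F_k$ at $z\in F_k$ is the tangential part of $\nabla p^k(z)-\nabla p^k(x_k)+2K(z-x_k)$. Hence $s_i^k$ is $(2L_p+2KD)$-Lipschitz on $F_k$. Let $L_1$ be the larger of this constant and the Lipschitz constant of $f$. Fix a relative interior point $c(F)$ of each face, and put

$$\tau=\frac{\varepsilon}{10L_1D}<1,\qquad h=\sqrt{\frac{\varepsilon}{4C_0}},\qquad x_k'=(1-\tau)x_k+\tau c(F_k).$$

These shifted points are used only in the proof.

Suppose that $j<k$, $\Gamma_k>\varepsilon$, and

$$F_j=F_k,\qquad x_k'\pm T(x_j'-x_k')\in L. \tag{8}$$

Let $w=f(x_j)-\ell_k$, so that $w>\varepsilon$. The shifts change the values of $s_i^k$ and $f$ by at most $\varepsilon/10$. Applying (6) with $x=x_k'$ and $y=x_j'$, and using Lemma 2, gives

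$$w-\frac{\varepsilon}{10}\le\frac{2\varepsilon}{10}+\frac w4+\frac{\varepsilon}{40}+C_0\|x_j'-x_k'\|^2 .$$

It follows that $\|x_j'-x_k'\|>h$.

Partition $\mathbb R^n$ into cubes of diameter $h$. Call a cube *inner* if it lies in $L$ at distance at least $Th$ from $\partial L$. Two shifted points in the same inner cube satisfy (8), with $F_j=F_k=L$. Each inner cube therefore accounts for at most one counted index, and there are $O(h^{-n})$ inner cubes.

The other cubes that meet $L$ lie within $(T+1)h$ of $\partial L$, so there are $O(h^{1-n})$ of them. If $x_k'$ lies in such a cube, label $k$ by the cube, by the face $F_k$, and by the integers

$$\left\lfloor\frac{\log(b_l-a_l^Tx_k')}{\log(1+1/T)}\right\rfloor ,$$

where $l$ runs over the constraints $a_l^Tx\le b_l$ that are not active on all of $F_k$. Each of these slacks is bounded above, and is at least $\tau(b_l-a_l^Tc(F_k))>0$. Each integer thus takes $O(\log(1/\varepsilon))$ values.

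If $j<k$ have the same label, then every slack at $x_j'$ differs from the corresponding slack at $x_k'$ by at most $1/T$ times the latter. This implies (8), which is impossible for counted indices in the same cube. Hence

$$\#\{k:\Gamma_k>\varepsilon\}=O(h^{-n})+O\big(h^{1-n}\log^m(1/\varepsilon)\big)=O(\varepsilon^{-n/2}).$$

This proves the claim for large $k$. Theorem 1 covers the remaining values. □

## 4 Adapting K

Algorithm 2 is not told how smooth $f$ is. It nevertheless attains the optimal exponent for each smoothness order $\beta\in[1,2]$ shared by $f$ and the interpolants.

**Theorem 3** *Assume that $[f]_\beta\le H$ and $[p^k]_\beta\le H$ for all $k$, where $1\le\beta\le2$. For every real $y_0$ and every $k\ge1$, Algorithm 2 satisfies*

$$\min_{S^k}f-\max\{f^*,y_0\}\le3H\bar\delta_k^{\,\beta}. \tag{9}$$

*If also $[f]_2<\infty$ and $4H\bar\delta_k^{\,\beta}<f^*-y_0$, then*

$$\rho_k\le4[f]_2\,\bar\delta_k^{\,2}. \tag{10}$$

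*Proof* Choose $j\le k$ with $\delta:=\delta_j\le\bar\delta_k$. Let $x^*$ be a global minimizer, and put $E=e^j(x^*)$ and $\gamma=\max\{f^*-y_0,0\}$. Lemma 1(c), applied to $f$ and to $f-p^j$, gives

$$\rho_j\le HE^{\beta/2},\qquad p^j(x^*)\le f^*+2HE^{\beta/2}. \tag{11}$$

By (3) and $\ell_j\le y_0$,

$$\min_{S^j}f-y_0\le K^j\delta^2+H\delta^\beta. \tag{12}$$

If $E\le\delta^2$, then (9) follows from (11). If $E>\delta^2$, the definition of $K^j$ and (11) give $K^j\le(\gamma+2HE^{\beta/2})/E$, and hence

$$K^j\delta^2\le\gamma\,\delta^2/E+2H\delta^\beta. \tag{13}$$

Substituting (13) in (12) proves (9), since $y_0+\gamma=\max\{f^*,y_0\}$.

Now assume the additional hypotheses. If $E>4\delta^2$, then (12) and (13) give $\gamma\le\gamma/4+3H\delta^\beta$, which contradicts $4H\delta^\beta<\gamma$. So $E\le4\delta^2$, and Lemma 1(c) with exponent 2 gives $\rho_j\le4[f]_2\delta^2$. □

With $\beta=1$, estimate (10) gives the rate $k^{-2/n}$ for uniformly Lipschitz interpolants and any strict lower bound. The domain enters (9) and (10) only through $n$, $D$ and $\Phi$. The skewness and aspect ratio that appear in [6] play no role.

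*Remark 2* The exponents in Theorems 2 and 3 are optimal, by a classical argument (see [15]). A deterministic method that makes $k$ evaluations of $f\equiv0$ misses a ball in $L$ of radius $ck^{-1/n}$. It cannot distinguish $f$ from a smooth well supported in that ball, with $[\,\cdot\,]_\beta\le H$ and depth $c'Hk^{-\beta/n}$.

## 5 Polyharmonic splines

The computations in [6] use the cubic spline

$$p(x)=\sum_{y\in S}\pi_y\|x-y\|^3+\text{(an affine function)},\qquad \sum_y\pi_y=0,\quad\sum_y\pi_y\,y=0,$$

with $p=f$ on $S$. It exists and is unique, because a dataset affinely spans $\mathbb R^n$ [18, Chap. 8]. Trust region methods control such models by selecting the points that enter them [19], and the stability estimates of [10] place conditions on the arrangement of the points. Here the dataset is arbitrary.

Throughout this section, $f$ is $C^{n+4}$ on a neighborhood of $L$. Let $N$ be the odd one of $n$ and $n+1$, and extend $f|_L$ to a compactly supported $C^{N+3}$ function on $\mathbb R^N\supseteq\mathbb R^n$. In odd dimension $N$, the function $\|x\|^3$ is a nonzero multiple of a fundamental solution for the $(N+3)/2$-th power of the Laplacian. Thus

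$$f(x)=\int\|x-z\|^3\,d\mu(z),$$

where the density of $\mu$ is a multiple of that operator applied to $f$. The measure $\mu$ is **balanced**, by which we mean a compactly supported finite signed measure that annihilates affine functions.

Let $\hat D$ be the diameter of $L\cup\operatorname{supp}\mu$. Fix $M>0$ with $M\ge\hat D\,|\mu|(\mathbb R^N)$, and put $H_0=2M\hat D^{1/2}$. The Hessian of $\|x\|^3$ has norm $6\|x\|$, so

$$[f]_2\le3M. \tag{14}$$

We write $u=f-p$. Up to an affine function, $u$ is generated by the balanced measure $\nu=\mu-\pi$, where $\pi$ has mass $\pi_y$ at each $y\in S$.

### 5.1 Smoothness of the spline

For $x,z\in\mathbb R^N$, define $\sigma(x,z)=\|x\|+\|z\|$ and

$$G(x,z)=\|x-z\|^3-\|x\|^3-\|z\|^3+3\sigma(x,z)\,x^Tz .$$

**Lemma 5** *The kernels $G$, $\sigma G$ and $\sigma G-3\|x\|\|z\|x^Tz$ are positive semidefinite, and $G(x,x)=4\|x\|^3$.*

*Proof* The diagonal value is immediate. All three kernels vanish when $x=0$ or $z=0$, so we work away from the origin. Put $P=2(\|x\|\|z\|+x^Tz)=\sigma^2-\|x-z\|^2$, which lies in $[0,\sigma^2]$. The binomial series gives

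$$G=(\sigma^2-P)^{3/2}-\sigma^3+\tfrac32\sigma P=\sum_{j\ge2}c_jP^j\sigma^{3-2j},\qquad c_j=(-1)^j\binom{3/2}{j}>0 .$$

The kernels $P$ and $1/\sigma=\int_0^\infty\exp(-t\|x\|)\exp(-t\|z\|)\,dt$ are positive semidefinite. By the Schur product theorem, so is each term of the series for $G$ and for $\sigma G$. The first term of the latter is

$$\tfrac38P^2=\tfrac32\|x\|^2\|z\|^2+3\|x\|\|z\|x^Tz+\tfrac32(x^Tz)^2,$$

and its first and last summands are positive semidefinite. □

These kernels are continuous. They therefore define nonnegative quadratic forms on compactly supported finite signed measures, and the Cauchy–Schwarz inequality applies. The next lemma is a form of Duchon's minimum norm property [8].

**Lemma 6** *For a balanced measure $\eta$, put $\|\eta\|_*^2=\iint\|x-z\|^3d\eta\,d\eta$. For every dataset, each of $[f]_{3/2}$, $[p]_{3/2}$ and $[u]_{3/2}$ is at most $2\|\mu\|_*\le H_0$. These remainder bounds hold on all of $\mathbb R^N$. The Lipschitz constant of $p$ on $L$ is bounded independently of the dataset.*

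*Proof* Let $g=\int\|\cdot-z\|^3d\eta(z)$ plus an affine function, and place the origin at any point. Since $\eta$ is balanced,

$$R_g(0,x)=\int G(x,z)\,d\eta(z),\qquad \iint G\,d\eta\,d\eta=\|\eta\|_*^2. \tag{15}$$

Lemma 5 then gives $|R_g(0,x)|\le2\|\eta\|_*\|x\|^{3/2}$. Next, $\iint\|x-z\|^3d\nu\,d\pi=\int u\,d\pi=0$, so

$$\|\pi\|_*^2+\|\nu\|_*^2=\|\mu\|_*^2\le\hat DM^2 .$$

This proves the remainder bounds. Finally, for vertices $v,v'$ of $L$ and $x\in L$,

$$\nabla p(x)^T(v-v')=f(v)-f(v')-R_p(x,v)+R_p(x,v').$$

The differences $v-v'$ span $\mathbb R^n$, so $\nabla p$ is uniformly bounded. □

*Remark 3* For $n\ge2$, there are smooth $f$ for which no $K$ satisfies (2) for all datasets. Let $0$ be interior to $L$, and let $\xi,\zeta$ be orthonormal. Take $f(x)=\chi(x)\,\zeta^Tx$, where $\chi$ is a smooth cutoff supported in the interior of $L$ and equal to 1 near $0$. Let $S$ consist of the vertices, the origin, and $x_\pm=\pm h\xi-h^{7/4}\zeta$.

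For small $h$, the same data are produced by $-h^{7/4}\sum_\pm\psi((x-x_\pm)/h)$, where $\psi$ is a smooth bump supported in the unit ball with $\psi(0)=1$. By scaling, the measure of this function has $\|\cdot\|_*=O(h^{1/4})$. Lemma 6 and its proof give $\nabla p(0)=O(h^{1/4})$. Hence

$$R_u(0,x_+)+R_u(0,x_-)=2h^{7/4}(1+o(1)).$$

Condition (2) would bound this sum by $2Kh^2(1+o(1))$, which fails as $h\to0$.

In this example the large curvature is accompanied by a gradient error at a datapoint. The next lemma bounds the former in terms of the latter. As in [13], the idea is to test against a weight that behaves like $1/\|x\|$.

**Lemma 7** *Let $y\in S$ and $g=\nabla u(y)$. For $h>0$ and $x\in L$ with $a=\|x-y\|\le h$,*

$$|R_u(y,x)|\le4a^{3/2}h^{-1/2}\,(2Mh+\|g\|). \tag{16}$$

*Proof* For $h\ge\hat D$ this follows from Lemma 6, so let $h<\hat D$. Place the origin at $y$. Extend the affine part of $p$ to $\mathbb R^N$ in such a way that the full gradient of $u$ at $0$ is $g$. Put $v=R_u(0,\cdot)$, so that $v(z)=u(z)-g^Tz$. Define

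$$d\omega(z)=\frac{d\nu(z)}{h+\|z\|},\qquad Q=\int v\,d\omega,\qquad J=\|g\|/h .$$

By (15) and symmetry,

$$Q=h\iint G\,d\omega\,d\omega+\tfrac12\iint\sigma G\,d\omega\,d\omega, \tag{17}$$

and both terms are nonnegative by Lemma 5.

We first bound $Q=\int u\,d\omega-g^T\!\int z\,d\omega$. On the support of $\mu$, Lemma 6 gives $|u(z)|\le(\|g\|+2M\hat D)\|z\|$. Since $u$ vanishes on the support of $\pi$,

$$\int u\,d\omega=\int\frac{u(z)}{h+\|z\|}\,d\mu(z)\le(\|g\|+2M\hat D)\frac{M}{\hat D}\le MJ+2M^2 .$$

From $\int z\,d\nu=0$ we get $h\int z\,d\omega=-\int\|z\|z\,d\omega$. By Lemma 5 and (17),

$$3\,\Big\|\int\|z\|z\,d\omega\Big\|^2\le\iint\sigma G\,d\omega\,d\omega\le2Q .$$

Therefore $Q\le2M^2+MJ+J\sqrt Q$, which implies $\sqrt Q\le2M+J$.

Now write $h+\|z\|=\sigma(x,z)+(h-a)$ in (15):

$$v(x)=\int(\sigma G)(x,z)\,d\omega(z)+(h-a)\int G(x,z)\,d\omega(z).$$

The two kernels have diagonal values $8a^4$ and $4a^3$. With $t=\sqrt{a/h}$, the Cauchy–Schwarz inequality and (17) give

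$$|v(x)|\le a^{3/2}h^{1/2}\sqrt Q\,\big(4t+2(1-t^2)\big)\le4a^{3/2}h^{1/2}\sqrt Q .$$

This is (16). □

We cannot control $g$ through the geometry of the nearby datapoints, about which nothing is assumed. We control it instead through a lower bound on $p$, which the minimization of the search function provides.

**Lemma 8** *Let $y\in S$, $r>0$ and $B(y,r)\subset L$. If both $f$ and $p$ are at least $f(y)-Mr^2$ on $B(y,r)$, then*

$$|R_p(y,x)|\le139\,Mr^{1/2}\|x-y\|^{3/2}\qquad\text{for all } x\in B(y,r).$$

*Proof* For a unit vector $\xi$, (14) gives

$$f(y+r\xi)\le2f(y)-f(y-r\xi)+6Mr^2\le f(y)+7Mr^2 .$$

Hence $u(y+r\xi)\le8Mr^2$. Choose $\xi$ with $g^T\xi=\|g\|$, and apply (16) with $h=64r$:

$$r\|g\|\le8Mr^2+\tfrac r2\,(128Mr+\|g\|).$$

Thus $\|g\|\le144Mr$. A second use of (16) with $h=64r$ gives $|R_u(y,x)|\le136Mr^{1/2}\|x-y\|^{3/2}$. Adding the bound (14) for $R_f$ completes the proof. □

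The following lemma takes the place of [6, Lemma 6], which relies on (2).

**Lemma 9** *Suppose that some global minimizer $x^*$ has distance $d_0>0$ from $\partial L$, and put $K_0=\max\{400M,\;H_0\sqrt{3/d_0}\}$. Then $\min_L(p-K_0e)\le f^*$ for every dataset.*

*Proof* We may assume that $p>f^*$ on $L$, so that $x^*\notin S$. Let $y$ be a nearest datapoint to $x^*$, and put $a=\|y-x^*\|$ and $E=e(x^*)\ge a^2$. It suffices to show that $p(x^*)-f^*\le K_0E$.

If $3a>d_0$, Lemmas 1(c) and 6 give $p(x^*)-f^*\le H_0E^{3/4}\le H_0\sqrt{3/d_0}\,E$.

If $3a\le d_0$, then $B(y,2a)\subset L$. Since $\nabla f(x^*)=0$, we have $f(y)\le f^*+3Ma^2$. Lemma 8 therefore applies with $r=2a$, and gives

$$p(x^*)+p(2y-x^*)-2f(y)\le278\sqrt2\,Ma^2\le394Ma^2 .$$

As $p(2y-x^*)>f^*$, it follows that $p(x^*)-f^*\le400Ma^2\le400ME$. □

### 5.2 Convergence with the spline

Call $f(x)$ a **critical value** if $x$ lies in the relative interior of a face of $L$ and the derivative of $f$ at $x$ along that face vanishes. Values at vertices are included. A real-analytic function takes only finitely many values on any compact subset of its critical set [17]. Applying this to each face shows that a function analytic near $L$ has finitely many critical values.

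**Theorem 4** *Let $f$ be $C^{n+4}$ near $L$, and let $p^k$ be the cubic spline.*

*(a) For every $y_0\le f^*$, Algorithm 2 satisfies $\rho_k=O(k^{-3/(2n)})$. If $y_0<f^*$, then $\rho_k=O(k^{-2/n})$.*

*(b) If some global minimizer is interior and $K\ge K_0$, then Algorithm 1 satisfies $\rho_k\le\Gamma_k^*=O(k^{-3/(2n)})$.*

*(c) For every $K>0$, the limit $\bar f=\lim_k\min_{S^k}f$ in Algorithm 1 is a critical value, and $\bar f\le f^*+H_0^4/K^3$. Hence, if there are finitely many critical values, then $\rho_k\to0$ for all $K$ above a threshold that does not depend on $S^0$.*

*Proof* Part (a) follows from Theorem 3 with $\beta=3/2$, Lemma 6 and (14). For Algorithm 1, (3) gives

$$0\le\Gamma_k\le K\delta_k^2+H_0\delta_k^{3/2}. \tag{18}$$

Part (b) follows from (18) and Lemmas 3 and 9.

For (c), (18) and Lemma 3 show that $\ell_k\to\bar f$. Let $x^*$ be a global minimizer and $E=e^k(x^*)$. By Lemmas 1(c) and 6,

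$$\ell_k\le s^k(x^*)\le f^*+H_0E^{3/4}-KE\le f^*+H_0^4/K^3 .$$

It remains to show that $\bar f$ is critical. Along a subsequence, the best datapoints converge to some $\bar x$ with $f(\bar x)=\bar f$. The splines are uniformly Lipschitz, so $p^k(\bar x)\to\bar f$ along this subsequence. Let $F$ be the face with $\bar x$ in its relative interior. Suppose that the gradient of $f$ at $\bar x$ along $F$ is $-\gamma\xi$, with $\gamma>0$ and $\|\xi\|=1$. Put $r=\gamma/(6M)$.

If $x\in F$ and $\|x-\bar x-r\xi\|<r$, then $\xi^T(x-\bar x)>\|x-\bar x\|^2/(2r)$, and (14) gives $f(x)<\bar f$. No such $x$ is ever a datapoint. By Lemma 1(b), $e^k(\bar x+t\xi)\ge2rt-t^2$ for all $k$ and all small $t>0$. Using $p^k\ge\ell_k+Ke^k$, we find

$$2H_0t^{3/2}\ge p^k(\bar x+t\xi)+p^k(\bar x-t\xi)-2p^k(\bar x)\ge2\ell_k-2p^k(\bar x)+K(2rt-t^2).$$

In the limit, $2H_0t^{3/2}\ge K(2rt-t^2)$. This is false for small $t$, so $\bar f$ is critical. □

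## 6 Rate of local refinement

The bounds obtained so far treat all regions of $L$ alike. We now show that the datapoints are sparse wherever $f$ is well above its minimum. We consider three settings.

- **(S1)** $[f]_2\le H$ and $[p^k]_2\le H$ for all $k$. We run Algorithm 1 with $K\ge2H$, or Algorithm 2 with $y_0=f^*$. The minimizers may lie on the boundary.
- **(S2)** All global minimizers are interior, and we run Algorithm 1 under the hypotheses of Theorem 2.
- **(S3)** All global minimizers are interior, $f$ is $C^{n+4}$ near $L$, and $p^k$ is the cubic spline. We run Algorithm 1 with $K\ge K_0$, or Algorithm 2 with $y_0=f^*$.

**Lemma 10** *In each of these settings, $\ell_k\le f^*$ for all $k$, and there is a constant $C_*>0$ such that*

$$f(y)-\ell_k\le C_*\|y-x_k\|^2\qquad\text{for all } k \text{ and all } y\in S^k\cap F_k. \tag{19}$$

*Proof* In each setting there is a constant $\bar K$ with $\min_L(p^k-\bar Ke^k)\le f^*$ for all $k$. This follows from Lemma 1(c), Theorem 1 and Lemma 9, respectively. For Algorithm 1 we may take $\bar K=K$. For Algorithm 2, the definition of $K^k$ gives $K^k\le\bar K$. In all cases, $\ell_k\le f^*$ and $K^k\le\bar K$. In (S1), estimate (19) is now (3) with $\beta=2$.

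In (S2) and (S3), put $w=f(y)-\ell_k$ and $d=\|y-x_k\|$. By compactness, there are $r_0,w_0>0$ such that $B(x,r_0)\subset L$ whenever $f(x)\le f^*+w_0$. We are free to decrease $w_0$.

The interpolants are uniformly Lipschitz, so (3) gives $w\le C_1d$ for a constant $C_1$. If $w\ge w_0$, then $w\le w^2/w_0\le C_1^2d^2/w_0$. If $w\le d^2$, there is nothing to prove. We may thus assume that $d^2<w<w_0$, and then $B(y,r_0)\subset L$. Let $\Delta_i$ contain $x_k$.

In (S2), take $w_0$ with $(T+1)\sqrt{w_0}\le r_0$. Then (6) applies with $x=x_k$, and by Lemma 2 it gives $w\le w/4+C_0d^2$.

In (S3), take $w_0\le Mr_0^2$, and put $r=\sqrt{w/M}$. If $d\ge r/125$, then $w\le125^2Md^2$. Otherwise, $z=2x_k-y$ lies in $B(y,r)$. Both $f$ and $p^k$ are at least $\ell_k=f(y)-Mr^2$ on $L$, so Lemma 8 applies. With Lemma 2, it gives

$$\begin{aligned}
w&\le s_i^k(y)+s_i^k(z)-2s_i^k(x_k)=2K^kd^2+R_{p^k}(y,z)-2R_{p^k}(y,x_k)\\
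&\le2\bar Kd^2+139\,(2^{3/2}+2)\,(d/r)^{3/2}\,w\le2\bar Kd^2+w/2 .
\end{aligned}$$

This proves (19). □

**Theorem 5** *In each of the settings (S1)–(S3), the following hold, with constants that may depend on $f$.*

*(a) $\rho_k\le\Gamma_k^*\le C_*\bar\delta_k^{\,2}=O(k^{-2/n})$.*

*(b) Suppose that the set $Z$ of global minimizers is finite, and that $f-f^*\ge c\operatorname{dist}(\cdot,Z)^2$ on $L$ for some $c>0$. Then $\rho_k\le\Gamma_k^*\le C\theta^k$ for some $\theta<1$.*

*(c) Suppose that all global minimizers are interior. Then, for $0<\varepsilon\le1$,*

$$\#\{k:\Gamma_k>\varepsilon\}\le C\,I_\varepsilon,\qquad I_\varepsilon=\int_L\big(f(x)-f^*+\varepsilon\big)^{-n/2}\,dx. \tag{20}$$

*Proof* Part (a) follows from (19) and (4).

Put $w_\varepsilon=f-f^*+\varepsilon$. If $j<k$, $F_j=F_k$ and $\Gamma_k>\varepsilon$, then (19) gives

$$C_*\|x_j-x_k\|^2\ge\max\{f(x_j)-f^*,\varepsilon\}\ge w_\varepsilon(x_j)/2. \tag{21}$$

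For (b), consider the indices with $\Gamma_k>\varepsilon$, a given face, and $t\le w_\varepsilon(x_k)<2t$. Their points are $\sqrt{t/(2C_*)}$-separated and lie within $\sqrt{2t/c}$ of $Z$. There are at most $|Z|(1+4\sqrt{C_*/c})^n$ of them. Summing over the faces and over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ shows that $O(\log(2/\varepsilon))$ indices have $\Gamma_k>\varepsilon$, for $0<\varepsilon\le1$. This proves (b).

For (c), we first show that $\|\nabla f\|^2\le4\lambda^2(f-f^*)$ on $L$ for some $\lambda>0$. Fix $\Lambda>[f]_2$. Near the set of global minimizers, the point $x-\nabla f(x)/(2\Lambda)$ is feasible. Evaluating $f$ there gives $f^*\le f(x)-\|\nabla f(x)\|^2/(4\Lambda)$. Away from that set, the claim follows from compactness. Thus $\sqrt{w_\varepsilon}$ is $\lambda$-Lipschitz for every $\varepsilon$.

Enlarge $C_*$ so that $\varrho=\sqrt{w_\varepsilon/(2C_*)}$ is $\frac12$-Lipschitz and at most $D$ for all $\varepsilon\le1$. In the situation of (21), with $d=\|x_j-x_k\|$, we have $\varrho(x_j)\le d$ and $\varrho(x_k)\le3d/2$. The balls $B(x_k,\varrho(x_k)/3)$ belonging to counted indices with a given face are therefore disjoint.

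On such a ball, $\varrho\le\frac76\varrho(x_k)$. By convexity, its intersection with $L$ has volume at least $(\varrho(x_k)/(3D))^n\operatorname{vol}L$. Each ball thus contributes at least $(2/(7D))^n\operatorname{vol}L$ to $\int_L\varrho^{-n}$. Summing over the faces gives (20). □

*Remark 4* The order in (20) matches the lower bound for certifying accuracy $\varepsilon$ from a Hessian bound, by the covering argument used for Lipschitz functions in [2,11,20]. Let $\lambda$ be as in the proof of (c), and let $H\ge16\lambda^2$. Suppose that $X\subset L$ is finite, and that every $\tilde f$ with $\tilde f=f$ on $X$ and $[\tilde f-f]_2\le H$ satisfies $\tilde f\ge f^*-\varepsilon$.

Given $x\in L$ with $a=\operatorname{dist}(x,X)>0$, one such function is

$$\tilde f(z)=f(z)-\tfrac14Ha^2\big(1-\|z-x\|^2/a^2\big)_+^2 .$$

Hence $a\le\varrho(x):=2\sqrt{w_\varepsilon(x)/H}$, and this $\varrho$ is $\frac12$-Lipschitz. A nearest point $y\in X$ therefore satisfies $\|x-y\|\le2\varrho(y)$ and $\varrho(x)\ge\frac23\varrho(y)$. It follows that $\int_L\varrho^{-n}\le3^n|X|\operatorname{vol}B(0,1)$. Thus $|X|\ge c_nH^{n/2}I_\varepsilon$, even if $X$ was chosen with full knowledge of $f$.

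## 7 Conclusions

When the search function is minimized exactly, the Delaunay-based algorithm of [6] does not need bounded circumradii. Stationarity separates each new point from the earlier points on its own face, and this suffices for the following results.

- With constant $K$, the original hypotheses give convergence without projections. A strict margin in $K$ gives the optimal rate $k^{-2/n}$ for objectives with bounded Hessian.
- With a target $y_0\le f^*$, the rate is $k^{-\beta/n}$ whenever $f$ and the interpolants have uniformly bounded smoothness of order $\beta\in[1,2]$.
- With cubic splines, a $C^{n+4}$ objective and interior minimizers, the Hessian hypothesis can be dropped. For large $K$ or an exact target, the iteration count obeys (20), and convergence to nondegenerate minima is geometric.

The constants have not been optimized, and $K_0$ is not meant as a practical choice of $K$. For cubic splines with minimizers on the boundary, the results are less complete. We have not proved the rate $k^{-2/n}$ there, except with a strict lower bound as target. If all global minimizers are on the boundary and critical values accumulate at $f^*$, a constant $K$ is only shown to give a limiting error of order $K^{-3}$.
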